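# The Value of a Warm Start for Adding a Product to a Random Utility Choice Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When a product is added to a catalog, it is natural to reuse the choice model already fitted to the old products. We study what such a warm start can achieve when customers follow an arbitrary random utility model. There are $n$ old products. Assortments of size at most $d$ are drawn independently from an arbitrary distribution, and prediction error is averaged over that distribution. For one new product and a fixed small error, we prove three results.

First, given access to the old choice probabilities, the new product's demand can be learned in polynomial time from a number of transactions that depends on neither $n$ nor $d$. Without that access, $\Omega(n)$ transactions are needed.

Second, the entire new choice model can also be learned in polynomial time, but with little saving in data. It takes $\Theta(nd)$ transactions when $5\le d\le n^{1-\gamma}$ for a fixed $\gamma>0$, which is within a logarithmic factor of starting from scratch. With no limit on assortment size, the requirement is both $n^{2-o(1)}$ and $o(n^2)$, against $\Omega(n^2)$ from scratch.

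Third, if the old model also gives the joint distribution of two choices by the same customer, the requirement falls to $\Theta(d)$, again in polynomial time.

## 1 Introduction

How much of a new product will customers buy? Which products will lose those sales? And how much of the answer is already contained in what the firm knows about its existing products? Under the multinomial logit (MNL) model, a new product adds one parameter and these questions are easy. Under a flexible model, the new product may interact with every old product and with every assortment.

Wang, Cai, Li and Talluri (2023) meet this difficulty in their neural choice model. Their network maps an assortment to choice probabilities without describing customer behavior, so it must be retrained when the catalog grows. They initialize the new network from the old one and find, on simulated Markov chain data, that this helps when new data are scarce. The experiment bears on the question that motivates their paper, namely whether a black-box predictor can replace a behavioral model. An important use of a behavioral model is to carry over to new products. Does a black box carry over too?

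We answer this question for the whole class of random utility models (RUMs), treating the old model as an oracle. Table 1 summarizes the answer.

| Known about the old products | Demand for the new product | All choice probabilities |
|---|---|---|
| Nothing | $\Omega(n)$ | $\Omega(nd)$ and $O(nd\log n)$ |
| Choice probabilities | $O(1)$ | $\Theta(nd)$ |
| Joint law of two choices by one customer | $O(1)$ | $\Theta(d)$ |

*Table 1: Worst-case number of transactions for one new product, a fixed average error $\varepsilon\le 1/100$, and $5\le d\le n^{1-\gamma}$ with $\gamma>0$ fixed. The upper bounds in the last two rows are attained in polynomial time.*

We make the following contributions.

1. We give a fine-tuning algorithm that queries the old model on unions of observed assortments. For a fixed number of new products, it learns the demand of any given product to average error $\varepsilon$ from $O(\varepsilon^{-6})$ transactions, and all choice probabilities from $O(nd\,\varepsilon^{-4})$. It runs in polynomial time for every RUM and every assortment distribution. Under a standard cryptographic assumption, polynomial time is impossible without the old model.
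2. We show that $nd\,\varepsilon^{-4}$ is optimal up to a constant for $5\le d\le n^{1-\gamma}$ and $n^{-1/2}\le\varepsilon\le 1/100$. In the worst case, therefore, one new product costs almost as much data as the whole catalog. For unrestricted assortments and fixed error, the saving from a warm start is unbounded but smaller than every power of $n$.
3. We identify the information that the black box lacks. Knowing the joint law of two choices by one customer removes the dependence on $n$ entirely.

The upper bounds concern our algorithm, and we do not analyze gradient descent from inherited weights. The lower bounds apply to every method, including that one.

## 2 Literature Review

### 2.1 Learning Random Utility Models

A RUM is a distribution over rankings (Block and Marschak 1960). Choice probabilities determine, for each product, the law of the set ranked above it (Falmagne 1978). They do not determine the distribution of rankings (Fishburn 1998, Turansick 2022). Our lower bound puts a statistical price on this failure of identification.

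Farias et al. (2013) and van Ryzin and Vulcano (2015) estimate ranking-based models through large optimization problems. Aouad and Désir (2022) represent RUMs by neural networks and prove generalization bounds. Chierichetti et al. (2021) approximate RUMs by sampled rankings, and Chierichetti et al. (2023) fit a RUM to all assortments of size $d$ in time $n^{O(d)}$.

Under a RUM, the probability of not choosing a given offered product is a coverage function of the rest of the assortment. Feldman and Kothari (2014) learn coverage functions in polynomial time under the uniform distribution. For arbitrary distributions, they show that the problem is as hard as learning disjoint DNF formulas. Our hardness statement adapts their reduction and that of Daniely and Vardi (2021). It and our other bounds for learning from scratch serve as baselines.

### 2.2 New Products and Transfer Learning

Baek et al. (2026) study the exploration of new products under MNL. Chen et al. (2026) and Bekci et al. (2026) study transfer across markets and stores in parametric choice models. Observing several choices per customer is known to help in parametric settings; see Berry et al. (2004) on second choices and Akcay et al. (2026) on panel data. We know of no earlier learning guarantee that exploits an old model when adding products to an unrestricted RUM.

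Several of our tools are classical. The update is online gradient descent in a Hilbert space (Cesa-Bianchi et al. 1996), with a clipped prediction in the manner of Kakade et al. (2011). Avoidance probabilities of random sets are known to be positive definite under unions (see Berg et al. 1984). Our lower bound uses the lattice spheres of Behrend (1946), and our $o(n^2)$ bound uses the regularity lemma (Szemerédi 1978). Pairing these two follows Ruzsa and Szemerédi (1978).

## 3 Problem Setup

The old products are $\mathcal N=\{1,\dots,n\}$, where $n$ is the no-purchase option and belongs to every assortment. The set $\mathcal N'$ contains $k\ge1$ new products. An assortment $S$ has an old part $S^o=S\cap\mathcal N$ and a new part $S^+=S\cap\mathcal N'$.

### 3.1 Random Utility Models and Data

A customer draws a ranking $\sigma$ of $\mathcal N\cup\mathcal N'$ from an unknown distribution $\lambda$. We write $i\succ j$ when she prefers $i$ to $j$, and $\mathrm{top}(S)$ for her favorite product in $S$. The choice probabilities are
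$$P(i|S)=\Pr_{\sigma\sim\lambda}\big(\mathrm{top}(S)=i\big).$$

The firm observes independent transactions $(i_t,S_t)$, $t=1,\dots,m$, with $S_t\sim\pi$ and $i_t\sim P(\cdot|S_t)$. The distribution $\pi$ is arbitrary, except that its assortments have size at most $d$. The error of a fitted choice model $Q$ is
$$\mathrm{err}(Q)=\mathbb E_{S\sim\pi}\Big[\tfrac12\sum_{j\in S}|Q(j|S)-P(j|S)|\Big].$$

### 3.2 Prior Knowledge of the Old Products

We compare three levels of knowledge.

- **Cold start.** Nothing is known about $\lambda$.
- **One-choice oracle.** The firm can evaluate $P(\cdot|U)$ for every old assortment $U\subseteq\mathcal N$. This idealizes a well-trained neural choice model.
- **Two-choice oracle.** For old assortments $U,U'$, the firm can evaluate $P_2(i,i'|U,U')=\Pr(\mathrm{top}(U)=i,\ \mathrm{top}(U')=i')$.

For $k=1$, let $m_0,m_1,m_2$ be the smallest sample sizes at these three levels for which some learner has expected error at most $\varepsilon$ for all $\lambda$ and $\pi$. In this definition the learner may know $\pi$ and use unlimited computation. Clearly $m_2\le m_1\le m_0$.

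Table 2 shows how the oracles differ. It adds a new product $x$ to the example of Fishburn (1998).

| Population | Two equally likely rankings | $x$ | $b$ | $b'$ |
|---|---|---|---|---|
| I | $(x,a',a,b',b)$ and $(a,a',b,b',x)$ | .50 | .50 | .00 |
| II | $(x,a',a,b,b')$ and $(a,a',b',b,x)$ | .50 | .00 | .50 |

*Table 2: Choice probabilities when $x,b,b'$ are offered, with no-purchase ranked last. The populations agree on every old assortment, yet $x$ takes its sales from different products. The joint law of the choices from $\{a,a'\}$ and $\{b,b'\}$ tells them apart.*

## 4 Fine-Tuning a Choice Model

### 4.1 A Kernel from the Old Model

A customer chooses $i$ from both $U$ and $U'$ exactly when $i\in U\cap U'$ and she chooses $i$ from $U\cup U'$. So the one-choice oracle reveals certain inner products between choice events, even though it does not identify the rankings. Algorithm 1 needs only such inner products.

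> **Algorithm 1: Kernel Fine-Tuning**
>
> **Input:** transactions $(i_t,S_t)_{t\le m}$, a kernel $\kappa$, and a step size $\eta$. For each $S$, a set $J(S)\subseteq S$ of products to predict and weights $w_j(S)>0$.
>
> **For** $t=1,\dots,m$, with clip denoting projection onto $[0,1]$, set
> $$q_t(j|S)=\mathrm{clip}\Big(\sum_{s<t:\,S_s^+=S^+}\ \sum_{j'\in J(S_s)}\alpha_{s,j'}\,\kappa(j',S_s;j,S)\Big),$$
> $$\alpha_{t,j}=\eta\,\frac{\mathbf 1\{i_t=j\}-q_t(j|S_t)}{w_j(S_t)}\qquad\text{for }j\in J(S_t).$$
>
> **Output:** $q=\frac1m\sum_{t=1}^m q_t$.

We use three kernels. The first compares each product only with itself:
$$\kappa_1(j,S;j',S')=\begin{cases}P(j|S^o\cup S'^o),& j=j'\in\mathcal N,\\ \sum_{i\in S^o\cap S'^o}P(i|S^o\cup S'^o),& j=j'\in\mathcal N',\\ 0,& j\ne j'.\end{cases}\tag{1}$$

The other two use *reference assortments* $R_1,\dots,R_\rho$, which are the old parts of $\rho$ transactions set aside from the data. A customer's favorites from the references act as markers in her ranking. They locate a new product accurately enough, however long the ranking is. For a single new product $x$, we use
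$$\kappa_R(x,S;x,S')=\frac1\rho\sum_{r=1}^\rho\sum_{i\in R_r}P(i|R_r\cup S^o\cup S'^o).\tag{2}$$
For old products $j,j'$ under the two-choice oracle, we put $R_0=\emptyset$ and use
$$\kappa_2(j,S;j',S')=\frac1{\rho+1}\sum_{0\le r\le\rho:\ j,j'\notin R_r}P_2(j,j'|S^o\cup R_r,\,S'^o\cup R_r).\tag{3}$$

If the old model is a network, Algorithm 1 freezes it and trains a new output layer on top of copies of it.

### 4.2 Theoretical Analysis

The following theorems hold for all $\lambda$, all $\pi$ and all $\varepsilon\in(0,1)$. The learners do not know $\pi$. Training and prediction take time polynomial in $n$, $2^k$ and $1/\varepsilon$, counting each oracle call as one step. The proofs are in Appendix A.

**Theorem 1.** *Fix a product $j$, old or new. Given the one-choice oracle and $O(2^k\varepsilon^{-6})$ transactions, Algorithm 1 returns $q$ with*
$$\mathbb E\big[\mathbf 1\{j\in S\}\,|q(j|S)-P(j|S)|\big]\le\varepsilon,$$
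*where the expectation is over the data and an independent $S\sim\pi$.*

Taking $j$ to be a new product gives its demand as a function of the assortment. Taking $j=n$ gives total sales. For a large catalog, the guarantee can hold even though most old products never appear in the new data.

**Theorem 2.** *Algorithm 1 yields a choice model $Q$ with $\mathbb E[\mathrm{err}(Q)]\le\varepsilon$ from*

*(a) $O(2^kk^2\,nd\,\varepsilon^{-4})$ transactions, given the one-choice oracle;*

*(b) $O(2^kk^6\,d\,\varepsilon^{-6})$ transactions, given the two-choice oracle.*

## 5 Limits of a Warm Start

In this section $k=1$. The proofs of the theorems are in Appendix B.

### 5.1 Learning without the Old Model

We use the following assumption of Daniely and Vardi (2021).

**Assumption 1 (local pseudorandom generators).** For every $s>1$ there are a constant $\ell$ and a predicate $\Pi:\{0,1\}^\ell\to\{0,1\}$ with the following property. Draw $z\in\{0,1\}^N$ uniformly, and draw $N^s$ independent uniform ordered $\ell$-tuples $e$ of distinct indices. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $\Pi(z_e)$ from uniform bits with advantage above $1/3$.

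**Theorem 3.** *Consider the task of Theorem 1 for the new product. Suppose the old choice probabilities are available only on the old parts of assortments in the support of $\pi$.*

*(a) For $d\ge3$ and $\varepsilon<1/4$, more than $(n-1)/2$ transactions are necessary.*

*(b) Under Assumption 1, no algorithm solves the task for all $\lambda$ and $\pi$ in time polynomial in $n$ and $1/\varepsilon$.*

So the gain in Theorem 1 comes from the old model's predictions on assortments that need never be offered. This gives a concrete use for the out-of-domain accuracy that Wang et al. (2023) observe in their networks.

### 5.2 The Cost of Learning Substitution

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following hold for $5\le d\le n+1$ and $n^{-1/2}\le\varepsilon\le1/100$.*

*(a) For every integer $h$ with $2\le h\le\log_2(n/4)$,*
$$m_1\ge c\,32^{-h}\,n\,\min\{d,\,n^{1-2/h}\}\,\varepsilon^{-4}.$$

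*(b) $m_2\ge c\,d\,\varepsilon^{-4}$. This remains true if the whole distribution of rankings of the old products is known.*

*(c) $c\,nd\,\varepsilon^{-4}\le m_0\le C\,nd\log n\;\varepsilon^{-4}$.*

The models used in (a) agree on every old assortment. The bound therefore applies to a network pre-trained on any number of single-choice transactions over the old products, however its weights are reused.

When $d$ is close to $n$, part (a) falls short of $nd$. Some shortfall is unavoidable.

**Theorem 5.** *For $d=n+1$ and every fixed $\varepsilon>0$, we have $m_1=o(n^2)$ as $n\to\infty$.*

The learner in Theorem 5 uses its knowledge of $\pi$, and we make no claim about its running time.

**Corollary 1.** *Fix $\gamma\in(0,1)$ and let $n$ be large. For $5\le d\le n^{1-\gamma}$ and $n^{-1/2}\le\varepsilon\le1/100$, we have $m_1=\Theta_\gamma(nd\,\varepsilon^{-4})$. For $d=n+1$ and fixed $\varepsilon\le 1/100$,*
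$$m_0=\Omega(n^2),\qquad n^2e^{-O(\sqrt{\log n})}\le m_1=o(n^2),\qquad m_2=\Theta(n).$$

*Proof.* For the first claim, combine Theorem 2(a) with Theorem 4(a) at $h=\lceil2/\gamma\rceil$. For the second, apply Theorem 4 with $h=\lceil\sqrt{\log n}\rceil$, together with Theorems 5 and 2(b). ∎

## 6 Extensions and Discussions

The proofs for this section are in Appendix C.

### 6.1 An Inexact Pre-Trained Model

A trained network is neither exact nor a RUM. Suppose each oracle answer is a probability distribution within total variation distance $\delta$ of the truth. Theorems 1 and 2 then continue to hold, provided $\delta$ is at most a suitable inverse polynomial in $n$, $2^k$ and $1/\varepsilon$. Accuracy is needed only on unions of at most three old parts of assortments in the support of $\pi$.

### 6.2 A Shift in the Customer Population

Suppose the oracle describes one population and the transactions come from another. If every ranking of the old products is at most $\Lambda$ times as likely in the second population as in the first, Theorems 1 and 2 hold with an extra factor polynomial in $\Lambda$. In particular, a population-level model can be fine-tuned efficiently to any customer segment of inverse-polynomial share.

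### 6.3 Assortment Optimization

Let revenues lie in $[0,\bar\mu]$. Suppose customers arrive with i.i.d. lists of $b$ feasible assortments, independent of their rankings, and the firm offers a uniformly chosen one while collecting data. Afterwards it offers the best assortment in each list according to $Q$. Its expected revenue loss per customer is then at most $b\bar\mu\,\mathrm{err}(Q)$.

Accuracy on all assortments simultaneously is much more expensive, as a standard hidden-parity argument shows.

**Proposition 1.** *Let $k=1$ and $1\le h\le n-1$. Suppose the learner knows the distribution of rankings of the old products and selects assortments adaptively. Estimating the new product's demand with error below $2^{-h-2}$ on all assortments, with probability $2/3$, requires at least $\frac23\binom{n-1}{h}$ transactions in the worst case.*

## 7 Conclusion and Future Directions

Under random utility, an accurate black-box choice model makes learning a new product computationally tractable for every assortment distribution. It also makes the data needed for that product's own demand independent of the catalog size. In the worst case it saves little data in learning which products lose sales. That task depends on how one customer's choices are correlated across assortments, and two choices carry enough of this information.

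We close with two directions.

- **Networks for pairs of choices.** Theorem 2(b) suggests training a network on panel data to predict two choices jointly. Whether this improves transfer on real data remains to be tested.
- **Dependence on accuracy.** We do not know whether the exponent 6 in Theorems 1 and 2(b) can be reduced to 4 in polynomial time.

## Appendix A. Proofs for Section 4

We first analyze Algorithm 1 for a general kernel. Define the weighted risk
$$L(q)=\mathbb E_{S\sim\pi}\sum_{j\in J(S)}\frac{(q(j|S)-P(j|S))^2}{w_j(S)}.$$

**Lemma 1.** *Suppose $\kappa(j,S;j',S')=\langle\psi_j(S),\psi_{j'}(S')\rangle$ in a Hilbert space $H$. Suppose that for each $S$ the vectors $\psi_j(S)$, $j\in J(S)$, are orthogonal, with $\|\psi_j(S)\|^2\le w_j(S)$ and $P(j|S)\le w_j(S)$. Take any vectors $\theta_T\in H$, $T\subseteq\mathcal N'$, and put $f(j|S)=\langle\theta_{S^+},\psi_j(S)\rangle$. For $0<\eta\le1/2$, the output of Algorithm 1 satisfies*
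$$\mathbb E\,L(q)\le\frac{\sum_T\|\theta_T\|^2}{\eta m}+\eta\,\mathbb E|J(S)|+2L(f).\tag{4}$$

*Proof.* Work in a direct sum of copies of $H$ indexed by $T$. Place $\psi_j(S)$ in copy $S^+$, and let $\theta=(\theta_T)_T$ and $v_t=\sum_{s<t}\sum_j\alpha_{s,j}\psi_j(S_s)$.

Condition on the past and on $S_t$. Write $u_j=\langle v_t,\psi_j(S_t)\rangle$, $q_j=\mathrm{clip}(u_j)$, $p_j=P(j|S_t)$ and $f_j=f(j|S_t)$. By orthogonality,
$$\|v_{t+1}-\theta\|^2-\|v_t-\theta\|^2=2\sum_j\alpha_{t,j}(u_j-f_j)+\sum_j\alpha_{t,j}^2\|\psi_j\|^2.$$
We have $\mathbb E\alpha_{t,j}=-\eta(q_j-p_j)/w_j$, and
$$\mathbb E\alpha_{t,j}^2\,\|\psi_j\|^2\le\eta^2\,\frac{p_j+(q_j-p_j)^2}{w_j}\le\eta^2+\eta^2\frac{(q_j-p_j)^2}{w_j}.$$
Since $p_j\in[0,1]$, clipping gives $(q_j-p_j)(u_j-p_j)\ge(q_j-p_j)^2$. Hence
$$(q_j-p_j)(u_j-f_j)\ge\tfrac34(q_j-p_j)^2-(p_j-f_j)^2.\tag{5}$$
The expected increment of $\|v_t-\theta\|^2$ is therefore at most
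$$-(\tfrac32\eta-\eta^2)\,\mathbb EL(q_t)+\eta^2\,\mathbb E|J(S)|+2\eta L(f).$$
Now use $\frac32\eta-\eta^2\ge\eta$, sum over $t$ with $v_1=0$, and apply the convexity of $L$. ∎

Given estimates $q(j|S)\ge0$ for all $j\in S$, let $Q(\cdot|S)$ be their normalization, taken to be uniform if they all vanish. For each $S$ we have $\|Q-q\|_1=|1-\sum_jq_j|\le\|q-P\|_1$. This gives the first inequality below, and Cauchy–Schwarz gives the second:
$$\mathrm{err}(Q)\le\mathbb E_S\|q-P\|_1,\qquad \mathbb E_S\sum_{j\in J(S)}|q-P|\le\sqrt{W\,L(q)},\tag{6}$$
where $W=\max_S\sum_{j\in J(S)}w_j(S)$.

Every Hilbert space below is a direct sum of copies of $L^2(\lambda)$, so its elements are vectors of functions of $\sigma$. These spaces are used only in the analysis.

Next we define the markers. Let $I_0(S)=1$ and $I_r(S)=\mathbf 1\{\mathrm{top}(S^o)\succ\mathrm{top}(R_r)\}$ for $r\ge1$. For a new product $x$, let $r(x)$ index the best of the products $\mathrm{top}(R_r)$ that rank below $x$. Ties go to the smallest index, and $r(x)=0$ if there is no such product. Note that $r(x)$ depends on $\sigma$ and the references, but not on $S$.

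**Lemma 2.** *For every $\sigma$ and $x$, the quantity $\Delta_x=I_{r(x)}(S)-\mathbf 1\{\mathrm{top}(S^o)\succ x\}$ lies in $\{0,1\}$. Its mean over the references and an independent $S\sim\pi$ is at most $1/(\rho+1)$.*

*Proof.* If $\mathrm{top}(S^o)\succ x$, then $I_{r(x)}(S)=1$ and $\Delta_x=0$. If $\Delta_x=1$, then $\mathrm{top}(S^o)$ ranks below $x$ and strictly above every $\mathrm{top}(R_r)$ that ranks below $x$. At most one of the $\rho+1$ i.i.d. sets $S^o,R_1,\dots,R_\rho$ can have this property relative to the others. The bound follows by exchangeability. ∎

**Proof for Theorem 2(a).** Index the coordinates by $\mathcal N\times(\mathcal N'\cup\{0\})$.

- For old $j$, let $\psi_j(S)$ equal $\mathbf 1\{\mathrm{top}(S^o)=j\}$ in coordinate $(j,0)$.
- For new $x$, let $\psi_x(S)$ equal $\mathbf 1\{\mathrm{top}(S^o)=i\}$ in coordinate $(i,x)$, for every $i$.

All other coordinates are zero. The inner products of these vectors are given by (1). Take $J(S)=S$ and
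$$w_j(S)=P(j|S^o)+1/d\ \text{ for old }j,\qquad w_x(S)=1\ \text{ for new }x.\tag{7}$$
Since $P(j|S)\le P(j|S^o)$ for old $j$, Lemma 1 applies. Also $W\le k+2$.

Let $\theta_T$ equal $\mathbf 1\{\mathrm{top}(T\cup\{i\})=i\}$ in coordinate $(i,0)$ and $\mathbf 1\{\mathrm{top}(T\cup\{i\})=x\}$ in coordinate $(i,x)$. For each $i$ exactly one of these indicators is 1, so $\|\theta_T\|^2=n$. Since $\mathrm{top}(S)=\mathrm{top}(S^+\cup\{\mathrm{top}(S^o)\})$, we have $f=P$.

Put $a=\varepsilon^2/(k+2)$, $\eta=a/(2d)$ and $m=\lceil4\cdot2^knd/a^2\rceil$. Then (4) gives $\mathbb EL(q)\le a$, and (6) completes the proof. ∎

**Proof for Theorem 1.** Take $J(S)=S\cap\{j\}$ and $w_j=1$. Put $\rho=\lceil4/\varepsilon^2\rceil$, $\eta=1/\rho$ and $m=2^k\rho^3$.

If $j$ is old, use the preceding construction and keep only coordinate $(j,0)$ of $\theta_T$. Then $\|\theta_T\|^2\le1$ and $L(f)=0$.

If $j=x$ is new, condition on the references and let $\psi_x(S)=\rho^{-1/2}(1-I_r(S))_{r=1}^\rho$. We have $I_r(S)=I_r(S')=0$ exactly when $\mathrm{top}(R_r\cup S^o\cup S'^o)\in R_r$. So the kernel is (2), and $\|\psi_x(S)\|^2\le1$. For $T\ni x$ let
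$$\theta_T=\rho^{1/2}\big(\mathbf 1\{\mathrm{top}(T)=x,\ r(x)=r\}\big)_{r=1}^\rho,$$
and let $\theta_T=0$ otherwise. Then $\|\theta_T\|^2\le\rho$. For $S\ni x$,
$$P(x|S)-f(x|S)=\mathbb E_\sigma\big[\mathbf 1\{\mathrm{top}(S^+)=x\}\,\Delta_x\big]\in[0,1].$$
By Lemma 2, the mean of $L(f)$ over the references is at most $1/\rho$.

In both cases (4) gives $\mathbb EL(q)\le4/\rho\le\varepsilon^2$, and Cauchy–Schwarz finishes the proof. The total number of transactions is at most $m+\rho$. ∎

**Proof for Theorem 2(b).** Take $J(S)=S^o$ with the weights (7), so that $W\le2$. Condition on the references and let
$$\psi_j(S)=(\rho+1)^{-1/2}\big(\mathbf 1\{\mathrm{top}(S^o)=j\}\,I_r(S)\big)_{r=0}^\rho.$$
For $j\in S^o$, coordinate $r$ is nonzero exactly when $j\notin R_r$ and $\mathrm{top}(S^o\cup R_r)=j$. So the kernel is (3). For fixed $S$ these vectors have disjoint supports, and $\|\psi_j(S)\|^2\le P(j|S^o)$. Thus Lemma 1 applies.

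Let $r(T)=r(\mathrm{top}(T))$ for $T\neq\emptyset$, and $r(\emptyset)=0$. Define $\theta_T=(\rho+1)^{1/2}(\mathbf 1\{r(T)=r\})_{r=0}^\rho$, so that $\|\theta_T\|^2=\rho+1$. If $S^+=\emptyset$, then $f=P$ on $S$. Otherwise,
$$f(j|S)-P(j|S)=\mathbb E_\sigma\big[\mathbf 1\{\mathrm{top}(S^o)=j\}\,\Delta_{\mathrm{top}(S^+)}\big]\in[0,w_j(S)].$$
Hence $L(f)\le\mathbb E_{S,\sigma}\sum_{x\in\mathcal N'}\Delta_x$. By Lemma 2, its mean over the references is at most $k/(\rho+1)$.

Choose $\rho+1=\lceil32k/\varepsilon^2\rceil$, $\eta=1/(d(\rho+1))$ and $m=2^kd(\rho+1)^3$. Then (4) gives $\mathbb EL(q)\le(2+2k)/(\rho+1)\le\varepsilon^2/8$. By (6), the expected total absolute error on the old products is at most $\varepsilon/2$.

Finally, estimate each new product to accuracy $\varepsilon/(2k)$ by Theorem 1, reusing one sample of size $O(2^kk^6\varepsilon^{-6})$. Normalize and apply (6). ∎

## Appendix B. Proofs for Section 5

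Throughout, $x$ is the new product.

### B.1 Proof for Theorem 3

(a) Give all customers one ranking, with no-purchase last. Each other old product is placed above or below $x$ by an independent fair coin. Let $\pi$ be uniform over the assortments $\{i,x,n\}$, $i<n$. The available old probabilities are $P(i|\{i,n\})=1$, which reveal nothing about the coins. After at most $(n-1)/2$ transactions, a fresh assortment is unseen with probability at least $1/2$. Its value $P(x|S)$ is then a fair bit, so the expected error is at least $1/4$.

(b) Suppose a learner trains and predicts in time $(n/\varepsilon)^c$ for an integer $c\ge1$. Take $\ell$ and $\Pi$ from Assumption 1 with $s=c+1$, and put $\varepsilon=2^{-\ell}/20$. The old products are the pairs $(r,v)\in\{1,\dots,\ell\}\times\{1,\dots,N\}$ and no-purchase.

A customer draws $y\in\{0,1\}^\ell$ uniformly. She ranks first the products $(r,v)$ with $z_v\ne y_r$, in lexicographic order. Next comes $x$ if $\Pi(y)=1$, then no-purchase, and then everything else. A uniform tuple $e$ defines the assortment consisting of $x$, no-purchase and $(1,e_1),\dots,(\ell,e_\ell)$.

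From this assortment, $(r,e_r)$ is chosen with probability $2^{-r}$. With the remaining probability $2^{-\ell}$ we have $y=z_e$, and the customer chooses $x$ or no-purchase according to $\Pi(z_e)$. Thus the available old probabilities do not depend on $z$, and a transaction can be simulated from $(e,\Pi(z_e))$.

For large $N$, the $N^s$ tuples suffice to run the learner and leave one tuple unused. Predict that its bit is 1 when the estimated demand exceeds $2^{-\ell-1}$. For pseudorandom bits, Markov's inequality bounds the probability of a wrong prediction by $1/10$. For uniform bits that probability is $1/2$. The advantage is at least $2/5$, contradicting Assumption 1. ∎

### B.2 Proof for Theorem 4

The lower bounds share one device. Let $\tau$ be the largest odd integer below $(46\varepsilon)^{-2}$. Then $3\le\tau\le n/2116$ and $\tau\ge(46\varepsilon)^{-2}/2$. Put
$$\beta=2^{-(\tau-1)}\binom{\tau-1}{(\tau-1)/2}.$$
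Standard bounds on the central binomial coefficient give $(2\tau)^{-1/2}\le\beta\le\min\{1/2,\tau^{-1/2}\}$.

Let $G$ be a set of $K$ customer types and $V$ a finite set. Models are indexed by signs $z_{g,v,t}$ for $g\in G$, $v\in V$ and $t\le\tau$. A customer independently draws a uniform type $g$ and fair signs $\omega,\xi_1,\dots,\xi_\tau$. Define
$$\mathrm{Maj}_{g,v}=\mathrm{sign}\Big(\sum_tz_{g,v,t}\,\xi_t\Big).$$
Term $t$ decides this sign exactly when the other terms sum to zero. Therefore
$$\mathbb E[\mathrm{Maj}_{g,v}\mid\xi_t=1]=\beta z_{g,v,t}.\tag{8}$$

The next lemma is an instance of the method of Assouad (1983).

**Lemma 3.** *Let $\pi$ be uniform over distinct assortments $S_{v,t}$. Suppose $S_{v,t}$ contains $K$ disjoint pairs of products, indexed by $g$, whose members are chosen with probabilities $(1\pm\beta z_{g,v,t})/(8K)$. Suppose that the other choice probabilities on $S_{v,t}$ and the learner's prior knowledge do not depend on $z$. Then expected error at most $\varepsilon$ for every $z$ requires $m>K|V|\tau^2/2$.*

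*Proof.* Suppose $m\le K|V|\tau^2/2$, and draw $z$ uniformly. Flipping one sign changes the law of the data by a Kullback–Leibler divergence of
$$\frac m{|V|\tau}\cdot\frac\beta{4K}\log\frac{1+\beta}{1-\beta}\le\frac{m\beta^2}{K|V|\tau}\le\frac12.$$
By Pinsker's inequality the two laws are within total variation distance $1/2$. So any guess of a given sign is wrong with probability at least $1/4$.

Guess $z_{g,v,t}$ according to which member of the pair has the larger probability under $Q(\cdot|S_{v,t})$. The true probabilities differ by $\beta/(4K)$, so a wrong guess contributes at least $\beta/(8K)$ to the total variation error on $S_{v,t}$. Summing over $g$ and averaging gives $\mathbb E[\mathrm{err}(Q)]\ge\beta/32\ge1/(32\sqrt{2\tau})>\varepsilon$. ∎

**Part (a).** Let $M=\lfloor(n/4)^{1/h}/2\rfloor\ge1$ and $V=\{0,\dots,M-1\}^h$, so that $|V|\ge n/4^{h+1}$. The squared Euclidean norm takes at most $hM^2$ values on $V$. Hence some sphere centered at the origin contains at least $M^{h-2}/h\ge n^{1-2/h}/(4\cdot8^h)$ points of $V$. Let $G$ consist of $\lfloor(d-3)/2\rfloor$ of these points, or all of them if there are fewer. Since $\lfloor(d-3)/2\rfloor\ge d/6$,
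$$K|V|\ge\tfrac1{16}\,32^{-h}\,n\min\{d,n^{1-2/h}\}.\tag{9}$$

The old products are twins $a_u,b_u$ for each $u\in\{0,\dots,2M-2\}^h$, products $c_1,\dots,c_\tau$, and no-purchase. Their number is at most $n/2+\tau+1\le n$, and we pad with unused products. A customer ranks the products in the following order:

1. the new product $x$, if $\omega=-1$;
2. the products $c_t$ with $\xi_t=-1$, by index;
3. the pairs of twins, by decreasing $\langle g,u\rangle$, with ties between pairs broken by a fixed rule;
4. no-purchase, followed by all remaining products in a fixed order.

Twins are adjacent, and $a_u$ precedes $b_u$ exactly when $\omega\,\mathrm{Maj}_{g,u-g}=1$. Here we set $\mathrm{Maj}_{g,v}=1$ for $v\notin V$.

*The one-choice oracle does not depend on $z$.* Fix an old assortment and condition on $g$ and $\xi$. The choice depends on neither $z$ nor $\omega$, unless it falls in a pair whose twins are both offered. In that case the pair is determined, and the fair sign $\omega$ makes the two twins equally likely.

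*The new transactions depend on every sign.* Define
$$S_{v,t}=\{n,x,c_t\}\cup\{a_u,b_u:\ u\in v+G\}.$$
These assortments are distinct and have size $2K+3\le d$. Product $x$ is chosen with probability $1/2$ and $c_t$ with probability $1/4$. Otherwise $\omega=\xi_t=1$, and the customer chooses a twin.

Since $G$ lies on a sphere, $\langle g,g'\rangle<\langle g,g\rangle$ for distinct $g,g'\in G$. So a customer of type $g$ chooses within the pair at $v+g$, and different types use different pairs. She takes $a_{v+g}$ exactly when $\mathrm{Maj}_{g,v}=1$. By (8), the two twins have probabilities $(1\pm\beta z_{g,v,t})/(8K)$. Lemma 3 and (9) prove (a).

**Part (b) and the lower bound in (c).** Let $K=\lfloor(\min\{d,n/2\}-3)/2\rfloor=\Omega(d)$. Use twins $a_g,b_g$ for each type, products $c_1,\dots,c_\tau$, and products $x_v$ for $v\in V$. A customer ranks, in order:

1. the products $x_v$ with $\mathrm{Maj}_{g,v}\ne\omega$, by index;
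2. the products $c_t$ with $\xi_t=-1$, by index;
3. her own twins, with $a_g$ first exactly when $\omega=1$;
4. no-purchase, followed by the rest in a fixed order.

Let $S_{v,t}$ contain $n$, $x_v$, $c_t$ and all twins. Product $x_v$ is chosen with probability $1/2$ and $c_t$ with probability $1/4$. Otherwise $\omega=\mathrm{Maj}_{g,v}$ and $\xi_t=1$, so (8) gives the probabilities required by Lemma 3.

For (b), take $|V|=1$ and $x_v=x$. The distribution of rankings of the old products is then independent of $z$. For (c) there is no prior knowledge, so the $x_v$ may be any $\lfloor n/4\rfloor$ otherwise unused products. Lemma 3 gives both bounds.

**The upper bound in (c).** We combine sampled rankings (Chierichetti et al. 2021) with a Bayesian mixture (Yang and Barron 1999). Now let $K=\lceil d/\varepsilon^2\rceil$. A list of $K$ rankings defines the model $Q(j|S)=(1+N_j)/(K+|S|)$, where $N_j$ counts the rankings that choose $j$ from $S$.

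For a list drawn i.i.d. from $\lambda$ and $P(j|S)>0$, we have $\mathbb E[1/(1+N_j)]\le1/((K+1)P(j|S))$. Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}\big(P(\cdot|S),Q(\cdot|S)\big)\le\log\frac{K+|S|}{K+1}\le\varepsilon^2.$$
So some list has divergence at most $\varepsilon^2$ on average over $\pi$.

Predict sequentially using the uniform prior over all lists. The cumulative log-loss exceeds that of any fixed list by at most $K\log((n+1)!)$. For $m=\lceil K\log((n+1)!)/\varepsilon^2\rceil$, the average of the sequential predictors therefore has expected divergence at most $2\varepsilon^2$. Pinsker's inequality completes the proof. ∎

### B.3 Proof for Theorem 5

We split the products of each assortment into two groups. One group is small on average. For the other, only a small part of each customer's ranking matters. Fix $\gamma\in(0,1)$.

**A regular partition.** Let $\Omega$ be the support of $\pi$, and join $S\in\Omega$ to $i\in\mathcal N$ when $i\in S$. Measure densities using $\pi$ on $\Omega$ and the uniform distribution on $\mathcal N$. A pair of sets $(\Omega_a,U_b)$ is *regular* if, whenever $X\subseteq\Omega_a$ and $Y\subseteq U_b$ satisfy $\pi(X)\ge\gamma\pi(\Omega_a)$ and $|Y|\ge\gamma|U_b|$, the densities of $(X,Y)$ and $(\Omega_a,U_b)$ differ by at most $\gamma$.

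By the regularity lemma, $\Omega$ and $\mathcal N$ have partitions into at most $M_\gamma$ parts whose irregular pairs have total measure at most $\gamma$. Here $M_\gamma$ depends only on $\gamma$. The usual proof covers weighted vertices. If irregular pairs have measure above $\gamma$, refining along their witnesses raises the mean squared density by at least $\gamma^5$, and this can happen at most $\gamma^{-5}$ times.

Call a pair *good* if it is regular and has density above $\gamma$. Let $J(S)$ contain the products $i\in S^o$ for which $(S,i)$ lies in a good pair. Edges outside good pairs have measure at most $2\gamma$, so
$$\mathbb E|S\setminus J(S)|\le2\gamma n+1.\tag{10}$$

Given $\sigma$, call $i\in U_b$ *early* if fewer than $\gamma|U_b|$ products of $U_b$ rank above it, and *late* otherwise. At most $\gamma n+M_\gamma$ products are early.

**Lemma 4.** *For every $\sigma$, the probability over $S\sim\pi$ that $\mathrm{top}(S^o)$ is late and belongs to $J(S)$ is at most $\gamma$.*

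*Proof.* For $S\in\Omega_a$, let $X(S)=\{S'\in\Omega_a:\ \mathrm{top}(S^o)\succeq\mathrm{top}(S'^o)\}$. These sets are nested, and $S\in X(S)$.

Suppose $i=\mathrm{top}(S^o)\in U_b$ is late and lies in $J(S)$. Let $Y$ be the set of products of $U_b$ ranked above $i$, so that $|Y|\ge\gamma|U_b|$. No assortment in $X(S)$ meets $Y$. Because $(\Omega_a,U_b)$ is good, this forces $\pi(X(S))<\gamma\pi(\Omega_a)$.

All such $S$ in $\Omega_a$ lie in the largest of their sets $X(S)$. Their total probability is therefore below $\gamma\pi(\Omega_a)$. Now sum over $a$. ∎

**The learner.** Let $n\ge M_\gamma/\gamma$ and $m=\lceil\sqrt\gamma\,n^2\rceil$. Run Algorithm 1 twice, with the features, weights and vectors $\theta_T$ from the proof of Theorem 2(a). Both step sizes below are at most $1/2$ for large $n$.

The first run predicts the products in $J(S)$, with $\eta=2\sqrt{\gamma/m}$. In the analysis, multiply coordinate $(i,0)$ of $\theta_T$ by $\mathbf 1\{i\text{ is early}\}$ and set the coordinates $(i,x)$ to zero. Then $\sum_T\|\theta_T\|^2\le2(\gamma n+M_\gamma)\le4\gamma n$, and
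$$P(i|S)-f(i|S)=\Pr(\mathrm{top}(S)=i,\ i\text{ is late})\in[0,w_i(S)].$$
Lemma 4 gives $L(f)\le\gamma$. By (4), this run has expected risk at most $4n\sqrt{\gamma/m}+2\gamma$.

The second run predicts the products in $S\setminus J(S)$, with $\eta=1/\sqrt{\gamma m}$. The unmodified vectors give $\sum_T\|\theta_T\|^2=2n$ and $f=P$. By (10), the run predicts at most $3\gamma n$ products on average. By (4), its expected risk is at most $5n\sqrt{\gamma/m}$.

The two risks sum to at most $9\gamma^{1/4}+2\gamma\le11\gamma^{1/4}$. By (6) with $W\le3$, the combined model has expected error at most $(33\gamma^{1/4})^{1/2}$. This is at most $\varepsilon$ for every sufficiently small $\gamma$. Hence $\limsup_n m_1/n^2\le\sqrt\gamma$ for all such $\gamma$, which proves the theorem. ∎

## Appendix C. Proofs for Section 6

**Inexact oracle.** Let $\delta\le1/d$. The weights (7), computed from the inexact oracle, still dominate $P(j|S^o)$ and have the same sum. Each kernel entry is an average of probabilities of events, so its error is at most $\delta$.

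Define $v_t$ in Lemma 1 from the coefficients actually computed. All weights are at least $1/d$, so $|\alpha_{s,j}|\le\eta d$. The number that is clipped therefore differs from $u_j$ by at most $\eta md^2\delta$, and (5) loses at most this amount. The right side of (4) increases by at most $2\eta md^4\delta\le md^4\delta$. It suffices to run the learners with target $\varepsilon/2$ and take $\delta$ inverse polynomially small. ∎

**Population shift.** Let $\lambda^*$ generate the transactions. Define $\lambda$ by drawing the old ranking from the oracle's population and inserting the new products according to their conditional law under $\lambda^*$, arbitrarily where that law is undefined. Then $\phi=d\lambda^*/d\lambda\le\Lambda$.

Keep the features in $L^2(\lambda)$, so the kernels are unchanged. Replace $\theta_T$ by $\phi\theta_T$ and $w_j$ by $\Lambda w_j$. The formulas for $f$ in Appendix A now hold under $\lambda^*$, as do the hypotheses of Lemma 1 and the bounds on $L(f)$. The bounds on $\|\theta_T\|^2$ and $W$ each grow by a factor of at most $\Lambda$. The claim follows from (4) and (6). ∎

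**Revenue loss.** On any assortment, the error in predicted revenue is at most $\bar\mu$ times the total variation error. The loss from optimizing over a list is at most the sum of the revenue errors over that list. This sum has mean at most $b\bar\mu\,\mathrm{err}(Q)$. ∎

**Proof for Proposition 1.** Each old product $i<n$ is acceptable independently with probability $1/2$. The acceptable products come first, then no-purchase, then the others, each group in index order. Product $x$ is placed either immediately before no-purchase or last. In the null model an independent fair coin decides. In the model indexed by an $h$-subset $Y$ of $\{1,\dots,n-1\}$, it precedes no-purchase exactly when an even number of products in $Y$ are acceptable.

On an assortment containing $x$ and $s$ products $i<n$, the two models agree unless the assortment contains $Y$. If it does, their total variation distance is $2^{-s-1}$. These distances sum over $Y$ to $\binom sh2^{-s-1}\le1/2$. Couple each model with the null model until their first disagreement. For some $Y$, the laws of the $m$ transactions are then within distance $m/\big(2\binom{n-1}h\big)$.

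On $Y\cup\{x,n\}$ the two demands for $x$ differ by $2^{-h-1}$. A successful learner therefore requires this distance to be at least $1/3$, which gives the bound. ∎
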